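\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed

\usepackage{mathtools,amsmath,amssymb}
\usepackage[breaklinks=true]{hyperref}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Averaged Iterations Beat $O(1/\sqrt{k})$ by a Power of $k$
Infinitely Often in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Averaged Iterations in Finite Dimension}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The residual of an averaged iteration with a fixed point, such as the
proximal point method or Douglas--Rachford splitting, is
$o(1/\sqrt{k})$. In Hilbert space, a single problem can keep it above
$k^{-1/2-\epsilon}$ forever. We show that in $\R^n$, with no further
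assumption, the residual falls below $k^{-\beta}$ infinitely often for
every $\beta$ less than an explicit threshold, which equals
$1/2+(\ln n)/n+O(1/n)$. The result extends to ADMM and to the
projected extragradient method. For averaged iterations the threshold
is exact in every odd dimension $n\ge9$, where a proximal point
sequence attains it at all iterations. ``Infinitely often'' cannot be
replaced by ``eventually'' in any dimension $n\ge2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the fixed-point iteration
\begin{equation}\label{eq:iter}
x_{k+1}\coloneqq T(x_k),\quad k=0,1,2,\dotsc,
\end{equation}
where $T:\R^n\to\R^n$ has a nonempty set $\Omega$ of fixed points and
is $\alpha$-averaged for some $\alpha\in(0,1)$. This means that for
all $x$ and $y$,
\begin{equation}\label{eq:avg}
\|Tx-Ty\|^2+\frac{1-\alpha}{\alpha}\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2 .
\end{equation}
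Any norm induced by an inner product may be used. Examples include the
proximal point method for a maximal monotone operator,
Douglas--Rachford splitting, the alternating direction method of
multipliers (ADMM), and the primal-dual hybrid gradient method
\cite{BauC17,EckB92,HeY12}.

Progress is measured by the residual $\|x_k-x_{k+1}\|$. By
\eqref{eq:avg}, its square is nonincreasing and summable, so that
\cite{DavY16}
\begin{equation}\label{eq:known}
\|x_k-x_{k+1}\|=o(1/\sqrt{k}).
\end{equation}
Lee and Wright \cite{LeeW19} use the same principle to obtain a
$o(1/k)$ rate for gradient descent on each convex problem. They then
ask whether the exponent can be raised, and find that it cannot: on
the one-dimensional function $x^p$ with $p$ large and even, the
objective error is of order at least $k^{-1-\epsilon}$ at every
iteration.

We ask the same question about \eqref{eq:known}. How slowly can the
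residual of one fixed problem decay, if it must be slow at every
iteration? The answer turns out to depend on the dimension. For
integers $m\ge1$, define
\begin{equation}\label{eq:beta}
\beta_m\coloneqq\min_{\lambda\ge1}\,
\frac{\lambda^m+2}{2\lambda^{m-1}+2}\in\left(\frac12,\frac34\right].
\end{equation}

\begin{theorem}\label{thm:main}
Let $m\ge1$ be an integer.
\begin{enumerate}
\item[(i)] Let $n\le2m+1$, $\alpha\in(0,1)$, and $\beta<\beta_m$.
There is $\Lambda=\Lambda(m,\alpha,\beta)$ such that for every
$\alpha$-averaged map on $\R^n$ with $\Omega\neq\emptyset$, every
$x_0$, and every integer $K\ge2$, the iterates \eqref{eq:iter} satisfy
\begin{equation}\label{eq:main}
\|x_k-x_{k+1}\|\le\frac{\dist(x_0,\Omega)}{k^{\beta}}
\quad\text{for some }k\in[K,K^\Lambda].
\end{equation}
Consequently, $\liminf_k k^\beta\|x_k-x_{k+1}\|=0$ for all
$\beta<\beta_m$.
\item[(ii)] Let $m\ge4$ and $\beta\in[\beta_m,1)$. There are a maximal
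monotone operator $A$ on $\R^{2m+1}$ with a zero and a point $x_0$ for
which the proximal point method, $T=(I+A)^{-1}$, gives
$\|x_k-x_{k+1}\|=\Theta(k^{-\beta})$.
\end{enumerate}
\end{theorem}

Part (i) needs no error bound, smoothness, or algebraic structure. The
indices that it provides are not isolated. If \eqref{eq:main} holds at
$k$ and $0<\beta'<\beta$, then by monotonicity of the residual it holds
with exponent $\beta'$ on the whole range $[k,k^{\beta/\beta'}]$.

Let $\beta^*(n)$ be the infimum of those $\beta$ for which some
iteration \eqref{eq:iter} in $\R^n$ has residual at least
$ck^{-\beta}$ for some $c>0$ and all $k\ge1$.
Theorem~\ref{thm:main} shows that
\[
\beta^*(2m+1)=\beta_m\quad(m\ge4),\qquad
\beta_m\le\beta^*(2m)\le\beta_{m-1}\quad(m\ge5).
\]
A short calculation in Section~\ref{sec:tight} then gives
\begin{equation}\label{eq:asym}
\beta^*(n)=\frac12+\frac{\ln n}{n}+O\left(\frac1n\right).
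\end{equation}
Some values of the threshold follow.
\[
\begin{array}{c|cccccc}
n=2m+1 & 3,5,7 & 9 & 11 & 21 & 101 & 1001\\ \hline
\beta_m & 3/4 & 0.743 & 0.729 & 0.665 & 0.550 & 0.507
\end{array}
\]

We prove part (i) in Section~\ref{sec:main} and extend it to ADMM and
the projected extragradient method in Section~\ref{sec:constrained}.
For ADMM, the relevant dimension is the number of linear constraints.
Section~\ref{sec:tight} proves part (ii) and shows that a gain of
order $(\ln n)/n$ is also the best possible for ADMM on convex
programs. It ends by showing that, for $n\ge2$, no rate better than
\eqref{eq:known} can be guaranteed at all large $k$.

We do not determine $\beta^*(n)$ exactly for even $n$ or for $n\le7$,
and we prove no matching lower bound for the extragradient method. The
constant $\Lambda$ comes from a compactness argument and is not
explicit.

\paragraph{Related Work.}
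The order $1/\sqrt{k}$ is known to be optimal in two senses. First,
for each $k$ there is a problem that attains it at iteration $k$. Gu
and Yang \cite{GuY20} show this for the proximal point method with a
planar rotation whose angle depends on $k$. Examples that depend on
the horizon are also known for the extragradient method \cite{GolPDO20}
and for ADMM \cite{CheSYZZ26}. Second, for each $\beta>1/2$, Davis and
Yin \cite{DavY16} give a Douglas--Rachford sequence whose residual is
of order at least $k^{-\beta}$ for all $k$. Their example is a direct
sum of infinitely many planar rotations. Hinder and Jiang
\cite{HinJ26} develop a general method for turning finite-horizon
lower bounds into asymptotic ones in Hilbert space.
Theorem~\ref{thm:main} determines, to within one, how many dimensions
an example like that of \cite{DavY16} needs when $\beta\in(1/2,3/4)$.

The work closest to ours in spirit is that of Siegel and Wojtowytsch
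\cite{SieW23}, who also compare finite and infinite dimension through
a lower limit. For gradient flows of convex functions with a minimizer
in $\R^n$, they prove that $\liminf_t t\ln^2t\,(f(x(t))-f^*)=0$. That
gain is logarithmic and is the same for all $n$. Borwein, Li, and Tam
\cite{BorLT17} obtain polynomial rates for the iterates of averaged
maps under a H\"older error bound, with exponents that depend on the
problem. We know of no earlier improvement of the exponent in
\eqref{eq:known} that uses the dimension alone.

\section{Main Results on Averaged Iterations}\label{sec:main}

The idea of the proof is as follows. A bounded sequence whose steps
are much longer than $1/k$ must keep turning, and monotonicity forces
the turning to resemble a rigid rotation. A rotation with time scale
$h$ dies out after about $h^2$ iterations, so ever slower rotations
must take over. Rotations with different time scales occupy
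independent planes unless their radii are very small. The supply of
planes is finite, and this forces the radii to shrink at a definite
rate.

We isolate the properties that the argument uses. Given a sequence
$\{x_k\}_{k\ge0}$, write
\[
v_k\coloneqq x_k-x_{k+1},\qquad
B(k,l)\coloneqq\ip{v_k}{x_l}+\ip{v_l}{x_k}.
\]
For $C\ge1$, we call the sequence \emph{$C$-regular} if $\|x_k\|\le1$
for all $k$ and there are numbers $e_k\ge0$ such that
\begin{subequations}\label{eq:reg}
\begin{gather}
B(k,l)\le e_k+e_l\quad\text{for all }k,l,\qquad
\sum_{k}\left(e_k+\|v_k\|^2\right)\le C,\label{eq:reg1}\\
\sup_{l\ge k}\|v_l\|\le C\|v_k\|,\qquad
\sum_{l\ge k}\|v_{l+1}-v_l\|^2\le C\|v_k\|^2
\quad\text{for all }k.\label{eq:reg2}
\end{gather}
\end{subequations}

\begin{theorem}\label{thm:reg}
Let $m\ge1$, $C\ge1$, and $\beta<\beta_m$. There is $\Lambda$ such
that for every $C$-regular sequence in $\R^n$ with $n\le2m+1$ and
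every integer $K\ge2$, we have $\|v_k\|\le k^{-\beta}$ for some
$k\in[K,K^\Lambda]$.
\end{theorem}

\begin{proof}[of Theorem~\ref{thm:main}(i)]
We may assume that $x_0\notin\Omega$. Translate and scale so that the
fixed point nearest to $x_0$ is the origin and $\|x_0\|=1$. Applying
\eqref{eq:avg} to $(x_k,0)$ gives $\|x_k\|\le1$ and
$\sum_k\|v_k\|^2\le\alpha/(1-\alpha)$. Since $I-T$ is monotone,
$e_k\coloneqq\ip{v_k}{x_k}$ is nonnegative and $B(k,l)\le e_k+e_l$.
The identity $2e_k=\|x_k\|^2-\|x_{k+1}\|^2+\|v_k\|^2$ bounds
$\sum_ke_k$. Applying \eqref{eq:avg} to $(x_k,x_{k+1})$ gives
\[
\|v_{k+1}\|^2+\frac{1-\alpha}{\alpha}\|v_{k+1}-v_k\|^2\le\|v_k\|^2 .
\]
Thus the sequence is $C$-regular with $C=2/(1-\alpha)$, and
Theorem~\ref{thm:reg} applies.
\qed
\end{proof}

The rest of this section proves Theorem~\ref{thm:reg}. We fix $m$ and
$C$, and assume without loss of generality that $1/2<\beta<\beta_m$.
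In particular, $\beta<3/4$.

\subsection{Slow Sequences Rotate}

If $v_k$ were a skew-symmetric linear function of $x_k$, then $B$
would vanish. The first lemma says that this is nearly so on average.
It is a discrete relative of the rigidity behind Korn's inequality.

\begin{lemma}\label{lem:skew}
Consider a $C$-regular sequence. Let $k$ and $l$ be uniformly
distributed on sets of $N$ and $N'$ consecutive nonnegative integers,
respectively. If $k$ and $l$ are independent, or if $l-k$ is constant,
then $\E|B(k,l)|\le8C/\min\{N,N'\}$.
\end{lemma}
\begin{proof}
By \eqref{eq:reg1}, we have $|B(k,l)|\le2(e_k+e_l)-B(k,l)$ and
$\E(e_k+e_l)\le2C/\min\{N,N'\}$. It therefore suffices to show that
$|\E B(k,l)|\le4C/\min\{N,N'\}$. Telescoping gives $\|\E v_k\|\le2/N$
and $\|\E v_l\|\le2/N'$, which settles the independent case. When
$l-k$ is constant, we telescope the identity
\[
B(k,l)=\ip{x_k}{x_l}-\ip{x_{k+1}}{x_{l+1}}+\ip{v_k}{v_l}
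\]
to obtain $|\E B(k,l)|\le(2+C)/N$.
\qed
\end{proof}

Given integers $1\le h\le N$, draw $k$ from $\{N,\dotsc,2N-1\}$ and
$r$ from $\{0,\dotsc,h-1\}$, uniformly and independently, and set
\begin{equation}\label{eq:PV}
\begin{aligned}
P&\coloneqq x_k-x_{k+h},&\qquad P'&\coloneqq x_{k+r}-x_{k+r+h},\\
V&\coloneqq v_k-v_{k+h},&V'&\coloneqq v_{k+r}-v_{k+r+h}.
\end{aligned}
\end{equation}
With $s=s(N)\coloneqq\sup_{l\ge N}\|v_l\|$, we have
\begin{equation}\label{eq:PVbound}
\|P\|,\|P'\|\le\min\{hs,2\},\qquad\|V\|,\|V'\|\le2s.
\end{equation}
Let $\theta(N)\coloneqq\exp(-(\ln N)^{2/3})$. We call the pair $(N,h)$
a \emph{rotation} of the sequence if
\begin{equation}\label{eq:rot}
s\ge N^{-\beta}\quad\text{and}\quad\E\ip{P}{V'}\ge\theta(N)\,hs^2 .
\end{equation}

\begin{lemma}\label{lem:rot}
Every rotation of a $C$-regular sequence satisfies
\begin{equation}\label{eq:hrange}
\theta(N)\sqrt{N/C}\le h\le4N^\beta/\theta(N).
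\end{equation}
Moreover, if the integer $M$ is large enough in terms of $C$ and
$\beta$, and $\|v_k\|\ge k^{-\beta}$ for all $k\in[M,M^2]$, then there
is a rotation with $M\le N\le2^{\sqrt{\ln M}}M$.
\end{lemma}
\begin{proof}
From \eqref{eq:PVbound} and \eqref{eq:rot} we have
$\theta(N)hs^2\le4s$, which gives the upper bound on $h$. The vector
$V'$ is a sum of $h$ consecutive differences $v_l-v_{l+1}$. By
\eqref{eq:reg2} and the Cauchy--Schwarz inequality, each of them has
expected norm at most $s\sqrt{C/N}$. Hence
$\theta(N)hs^2\le h^2s^2\sqrt{C/N}$, which is the lower bound.

For the second claim, let $J\coloneqq\lfloor\sqrt{\ln M}\rfloor$. Since
$s(M)\le2$ and $s(2^JM)\ge M^{-2}$, there is $N=2^jM$ with $0\le j<J$
and $s(N)/s(2N)\le\exp(3\sqrt{\ln M})$. Put
$\Gamma\coloneqq C\exp(3\sqrt{\ln M})$ and $s\coloneqq s(N)\ge
N^{-\beta}$. By \eqref{eq:reg2}, we have $\|v_k\|\ge s/\Gamma$ for
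$N\le k<2N$.

Define $U(h)\coloneqq h^{-2}\,\E\|x_k-x_{k+h}\|^2$, and let $H$ be the
power of two in $[4\Gamma/s,8\Gamma/s)$. For large $M$ we have
$H\le8\Gamma N^\beta\le N$. Since $U(1)\ge s^2/\Gamma^2$ and
$U(H)\le4/H^2\le s^2/(4\Gamma^2)$, some power of two $h<H$ satisfies
\[
U(h)-U(2h)\ge\frac{s^2}{2\Gamma^2\log_2N}.
\]
For this $h$, write $y_l\coloneqq x_l-x_{l+h}$. Then $P=y_k$ and
$x_k-x_{k+2h}=y_k+y_{k+h}$, and the mean of $V'$ over $r$ is
$(y_k-y_{k+h})/h$. Therefore
\begin{align*}
4h^2\left(U(h)-U(2h)\right)
&=2\,\E\ip{y_k}{y_k-y_{k+h}}+\E\left[\|y_k\|^2-\|y_{k+h}\|^2\right]\\
&\le2h\,\E\ip{P}{V'}+h^3s^2/N,
\end{align*}
where the last term comes from telescoping and $\|y_l\|\le hs$. It
follows that
\[
\frac{\E\ip{P}{V'}}{hs^2}\ge\frac{1}{\Gamma^2\log_2N}-4\Gamma N^{\beta-1}.
\]
The right-hand side exceeds $\theta(N)$ for large $M$, because
$\ln\Gamma=O(\sqrt{\ln N})$.
\qed
\end{proof}

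\subsection{Rotations Use Up Dimensions}

Suppose from now on that Theorem~\ref{thm:reg} is false. Then for each
integer $\nu\ge1$ there are a $C$-regular sequence in $\R^{2m+1}$ and
an integer $K_\nu\ge2$ such that $\|v_k\|>k^{-\beta}$ for all
$k\in[K_\nu,K_\nu^{\nu^2}]$. Set $L_\nu\coloneqq\nu\ln K_\nu$. Then
$L_\nu\to\infty$, and the lower bound holds whenever
$1/\nu\le(\ln k)/L_\nu\le\nu$. We record the rotations on a
logarithmic scale:
\[
S_\nu\coloneqq\left\{\left(\frac{\ln N}{L_\nu},\frac{\ln h}{L_\nu}\right):
(N,h)\text{ is a rotation of the $\nu$th sequence}\right\}.
\]
After passing to a subsequence, $S_\nu$ converges in the sense of
Painlev\'e and Kuratowski to a closed set $S\subset\R^2$
\cite[Theorem~4.18]{RocW98}. That is, $S$ contains every cluster point
of points chosen from the sets $S_\nu$, and every point of $S$ is a
limit of such points along the entire subsequence.
Lemma~\ref{lem:rot}, with $M=\lceil e^{tL_\nu}\rceil$, shows that
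\begin{equation}\label{eq:S}
\emptyset\neq\{w:(t,w)\in S\}\subset[t/2,\beta t]
\quad\text{for every }t>0.
\end{equation}
When $(t,w)\in S$, we say that the scale $w$ occurs at time $t$. The
dimension enters only through the next lemma.

\begin{lemma}\label{lem:dim}
There are no points $(t_0,w_0),\dotsc,(t_m,w_m)$ in $S$ with all
$t_i>0$, with $w_0<\dots<w_m$, and with
\begin{equation}\label{eq:sep}
\beta t_i+\beta t_j-w_j<\min\{t_i,t_j\}\quad\text{for all }i\le j.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that such points exist. Choose rotations $(N_i,h_i)$ of the
$\nu$th sequence whose images in $S_\nu$ converge to them, and write
$L=L_\nu$, $s_i=s(N_i)$, and $\theta=\min_i\theta(N_i)=e^{-o(L)}$.
Draw the vectors \eqref{eq:PV} independently for each $i$, and call
$(P_i,V_i)$ and $(P_i',V_i')$ the pairs of type $i$.

Since $\ip{P_i}{V_i'}\le2h_is_i^2$, it follows from \eqref{eq:rot} that
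\begin{equation}\label{eq:good1}
a_i\coloneqq\frac{\ip{P_i}{V_i'}}{h_is_i^2}\ge\frac\theta2,
\quad i=0,\dotsc,m,
\end{equation}
with probability at least $(\theta/4)^{m+1}$. If $(P,V)$ has type $i$
and $(\tilde P,\tilde V)$ has type $j$, then
$\ip{P}{\tilde V}+\ip{\tilde P}{V}$ is a signed sum of four values of
$B$. Once we condition on the offsets $r$, Lemma~\ref{lem:skew}
applies to each value. The indices are independent if $i\ne j$, and
differ by a constant if $i=j$. So the sum has expected absolute value
at most $32C/\min\{N_i,N_j\}$. We apply Markov's inequality with the
factor $2(2m+2)^2(4/\theta)^{m+1}=e^{o(L)}$ and take a union bound.
This gives an outcome for which \eqref{eq:good1} holds and
\begin{equation}\label{eq:good2}
\left|\ip{P}{\tilde V}+\ip{\tilde P}{V}\right|
\le\frac{e^{o(L)}}{\min\{N_i,N_j\}}
\end{equation}
for all choices of the two pairs, equal or not.

Let $G$ be the square matrix of order $2m+2$ whose entry in the row of
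$(\tilde P,\tilde V)$, of type $j$, and the column of $(P,V)$, of type
$i$, is
\[
\left\langle\frac{\tilde P}{h_js_j},\,\frac{V}{s_i}\right\rangle .
\]
The entries are at most $2$ in absolute value. They are inner products
between two families of vectors in $\R^{2m+1}$, so $\det G=0$.

On the other hand, \eqref{eq:sep} and $s_i\ge N_i^{-\beta}$ give
$\delta>0$ such that, for large $\nu$ and all $i\le j$, the right-hand
side of \eqref{eq:good2} is at most $e^{-\delta L}h_js_is_j$. We may
also assume that $h_i/h_j\le e^{-\delta L}$ for $i<j$. By
\eqref{eq:good2} and \eqref{eq:PVbound}, an entry with $i<j$ then has
absolute value at most $2h_i/h_j+e^{-\delta L}\le3e^{-\delta L}$. By
\eqref{eq:good2} with $i=j$, the $i$th diagonal block is
\[
\begin{pmatrix}0&a_i\\-a_i&0\end{pmatrix}+O(e^{-\delta L}).
\]
Thus $G$ is block triangular up to $O(e^{-\delta L})$, and
$\det G=\prod_ia_i^2+O(e^{-\delta L})$. By \eqref{eq:good1}, this is
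positive for large $\nu$, a contradiction.
\qed
\end{proof}

\subsection{Counting Rotations}

We finish by showing that no closed set satisfies both \eqref{eq:S}
and Lemma~\ref{lem:dim}.

\begin{proof}[of Theorem~\ref{thm:reg}]
Since $\beta<3/4$ and $w\ge t/2$ on $S$, inequality \eqref{eq:sep}
holds whenever $t_i$ and $t_j$ are both close enough to a given $t>0$.
By Lemma~\ref{lem:dim}, at most $m$ scales occur near $t$. Hence only
finitely many scales occur in any compact interval of positive times.

Let $t_0\coloneqq1$. Given $t_i$, let $w_i$ be the largest scale that
occurs during $[1,t_i]$, and let $t_{i+1}$ be the first time $t\ge1$
at which a larger scale occurs. This time exists by \eqref{eq:S},
local finiteness, and closedness of $S$. We have $t_{i+1}>t_i$ and
$(t_i,w_i)\in S$.

For $i\ge1$, all scales that occur during $[1,t_i)$ are at most
$w_{i-1}$. Letting $t\uparrow t_i$ and using closedness, we find a
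second point at time $t_i$:
\begin{equation}\label{eq:old}
(t_i,w_i')\in S,\qquad t_i/2\le w_i'\le w_{i-1}<w_i .
\end{equation}
In particular, $t_{j+1}\le2w_j\le2\beta t_j$, so that
$\lambda_j\coloneqq t_{j+1}/t_j\in(1,2)$.

Definition \eqref{eq:beta} implies that
\begin{equation}\label{eq:beta2}
(\beta_m-\lambda/2)\lambda^{m-1}\le1-\beta_m
\quad\text{for all }\lambda\ge1 .
\end{equation}
Put $\kappa\coloneqq(1-\beta_m)/(1-\beta)<1$ and
$I_j\coloneqq(\kappa\lambda_j^{1-m}t_j,\,t_j]$ for $j\ge1$. For
$u\in I_j$, we obtain from $w_j\ge t_{j+1}/2$ and \eqref{eq:beta2}
that
\begin{equation}\label{eq:Ij}
\beta t_j-w_j\le(\beta-\lambda_j/2)t_j
\le(1-\beta)\kappa\lambda_j^{1-m}t_j<(1-\beta)u .
\end{equation}

We claim that no $u$ lies in $m$ of the intervals $I_j$. Suppose that
it lies in those with indices $i=j_1<\dots<j_m$, and consider the
$m+1$ points
\[
(t_i,w_i'),\ (t_{j_1},w_{j_1}),\ \dotsc,\ (t_{j_m},w_{j_m}).
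\]
Their scales increase strictly and their times do not decrease. Each
of these points $(t,w)$ satisfies $\beta t-w<(1-\beta)t_i$. For the
first point this follows from \eqref{eq:old} and $\beta<3/4$. For the
others it follows from \eqref{eq:Ij} and $u\le t_i$. Hence
\eqref{eq:sep} holds, contrary to Lemma~\ref{lem:dim}. This proves the
claim.

The intervals $I_1,\dotsc,I_J$ lie in $[\kappa2^{1-m},t_J]$.
Integrating the claim against $du/u$ gives
\[
J\ln\frac1\kappa+(m-1)\ln\frac{t_{J+1}}{t_1}
=\sum_{j=1}^J\int_{I_j}\frac{du}{u}
\le(m-1)\ln\frac{2^{m-1}t_J}{\kappa}.
\]
Since $t_{J+1}>t_J$, the quantity $J\ln(1/\kappa)$ is bounded
independently of $J$. This is impossible.
\qed
\end{proof}

\section{Constrained Problems}\label{sec:constrained}

We now apply these results to two methods for constrained problems.
The first is an averaged iteration in the dual space. The second need
not be averaged, but it generates regular sequences.

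\subsection{Alternating Direction Method of Multipliers}

Consider the problem
\begin{equation}\label{eq:prog}
\min_{u,w}\ f(u)+g(w)\quad\text{subject to}\quad M_1u+M_2w=b,
\end{equation}
where $f$ and $g$ are proper, closed, and convex on Euclidean spaces,
and $b\in\R^n$. For a penalty parameter $\rho>0$, ADMM performs the
updates
\begin{equation}\label{eq:admm}
\begin{aligned}
u_{k+1}&\in\arg\min_u\ f(u)+\tfrac\rho2\|M_1u+M_2w_k-b+y_k/\rho\|^2,\\
w_{k+1}&\in\arg\min_w\ g(w)+\tfrac\rho2\|M_1u_{k+1}+M_2w-b+y_k/\rho\|^2,\\
y_{k+1}&=y_k+\rho r_{k+1},
\end{aligned}
\end{equation}
where $r_k\coloneqq M_1u_k+M_2w_k-b$. Let $p^*$ be the optimal value.

\begin{theorem}\label{thm:admm}
Suppose that the Lagrangian of \eqref{eq:prog} has a saddle point,
that the subproblems in \eqref{eq:admm} have solutions, and that the
number of constraints is $n\le2m+1$. Then for every $\beta<\beta_m$,
\[
\liminf_{k\to\infty}\,k^\beta\Bigl(\|r_k\|+\|M_2(w_k-w_{k-1})\|
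+|f(u_k)+g(w_k)-p^*|\Bigr)=0 .
\]
\end{theorem}
\begin{proof}
We use the standard reduction to Douglas--Rachford splitting
\cite{DavY16,EckB92}. Let $\tilde f(y)\coloneqq f^*(-M_1^\top y)$ and
$\tilde g(y)\coloneqq g^*(-M_2^\top y)+\ip{b}{y}$, where the stars
denote conjugates. Put $d_{k+1}\coloneqq\rho M_2(w_k-w_{k+1})$. The
optimality conditions in \eqref{eq:admm} are
\begin{equation}\label{eq:opt}
-M_1^\top(y_{k+1}+d_{k+1})\in\partial f(u_{k+1}),\qquad
-M_2^\top y_{k+1}\in\partial g(w_{k+1}).
\end{equation}
For $k\ge1$, the vector $x_k\coloneqq y_k+\rho(b-M_2w_k)\in\R^n$
therefore satisfies
\[
y_k=\prox_{\rho\tilde g}(x_k),\qquad
x_{k+1}=x_k+\prox_{\rho\tilde f}(2y_k-x_k)-y_k .
\]
This iteration is $\frac12$-averaged, and a saddle point
$(u^*,w^*,y^*)$ gives the fixed point $y^*+\rho(b-M_2w^*)$. Both
$\prox_{\rho\tilde g}$ and $I-\prox_{\rho\tilde g}$ are nonexpansive,
so $\rho\|r_{k+1}\|$ and $\|d_{k+1}\|$ are at most $\|x_k-x_{k+1}\|$.
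The saddle point property and \eqref{eq:opt} give
\begin{align*}
-\ip{y^*}{r_{k+1}}&\le f(u_{k+1})+g(w_{k+1})-p^*\\
&\le-\ip{y_{k+1}}{r_{k+1}}-\ip{d_{k+1}}{M_1(u_{k+1}-u^*)} .
\end{align*}
The sequences $y_k$ and $M_1u_{k+1}=(x_{k+1}-y_k)/\rho$ are bounded.
Hence all three errors at iteration $k+1$ are $O(\|x_k-x_{k+1}\|)$,
and Theorem~\ref{thm:main}(i) completes the proof.
\qed
\end{proof}

\subsection{Projected Extragradient}

Let $X\subset\R^n$ be closed and convex, with projection $\Pi_X$ and
normal cone $N_X$. Let $F$ be monotone and $L$-Lipschitz on $X$, and
let $\Omega$ now denote the set of solutions of $0\in F(x)+N_X(x)$.
Starting from $x_0\in X$, the extragradient method \cite{Kor76} sets
\begin{equation}\label{eq:eg}
y_k\coloneqq\Pi_X(x_k-\eta F(x_k)),\qquad
x_{k+1}\coloneqq\Pi_X(x_k-\eta F(y_k)).
\end{equation}
Its last iterate has residual $O(1/\sqrt{k})$ \cite{CaiOZ22,GorLG22}.

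\begin{theorem}\label{thm:eg}
Suppose that $\Omega\neq\emptyset$, $0<\eta<1/L$, and $n\le2m+1$. Then
for every $\beta<\beta_m$, the iterates \eqref{eq:eg} satisfy
\[
\liminf_{k\to\infty}\,k^\beta\dist\bigl(0,F(x_k)+N_X(x_k)\bigr)=0 .
\]
\end{theorem}
\begin{proof}
By translating and scaling, we may assume that $0\in\Omega$,
$\|x_0\|\le1$, $\eta=1$, and $L<1$. Implied constants in this proof
depend only on $L$. Let $p_k\coloneqq x_k-y_k$, so that
$v_k-p_k=y_k-x_{k+1}$. Since $\Pi_X$ is nonexpansive,
$\|v_k-p_k\|\le L\|p_k\|$, and so
$(1-L)\|p_k\|\le\|v_k\|\le2\|p_k\|$. The classical inequality
\cite{Kor76}
\[
\|x_{k+1}\|^2\le\|x_k\|^2-(1-L^2)\|p_k\|^2
\]
shows that $\|x_k\|\le1$ and that $\sum_k\|p_k\|^2<\infty$.

We first verify \eqref{eq:reg1}. From \eqref{eq:eg},
\begin{equation}\label{eq:normal}
p_k-F(x_k)\in N_X(y_k),\qquad v_k-F(y_k)\in N_X(x_{k+1}).
\end{equation}
The first inclusion gives
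\[
\ip{F(y_k)}{y_k-x_{k+1}}\le\ip{p_k+F(y_k)-F(x_k)}{v_k-p_k}\le2\|p_k\|^2,
\]
and the second then gives
\[
\ip{v_k}{y_l-x_{k+1}}\le\ip{F(y_k)}{y_l-y_k}+2\|p_k\|^2 .
\]
We add the same inequality with $k$ and $l$ exchanged, and use the
monotonicity of $F$. Since $x_l=y_l+p_l$ and
$2\ip{v_k}{x_{k+1}}\le\|x_k\|^2-\|x_{k+1}\|^2$, we obtain
$B(k,l)\le e_k+e_l$ for the nonnegative summable sequence
\[
e_k\coloneqq\tfrac12\left(\|x_k\|^2-\|x_{k+1}\|^2\right)+4\|p_k\|^2 .
\]

For \eqref{eq:reg2}, we need a quantitative form of the decrease of
the residual established in \cite{CaiOZ22}. Let
$G_{k+1}\coloneqq v_k+F(x_{k+1})-F(y_k)$, which lies in
$F(x_{k+1})+N_X(x_{k+1})$. Then $\|G_{k+1}-v_k\|\le L\|v_k-p_k\|$, so
$\|G_{k+1}\|=O(\|v_k\|)$. For $k\ge1$, the four quantities
\begin{gather*}
\ip{F(x_k)-F(x_{k+1})}{v_k},\qquad\ip{G_k-F(x_k)}{p_k},\\
\ip{p_k-F(x_k)}{v_k-p_k},\qquad\ip{F(x_{k+1})-G_{k+1}}{v_k}
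\end{gather*}
are nonnegative, by monotonicity and \eqref{eq:normal}. Their sum is
$\ip{G_k}{p_k}+\ip{p_k}{v_k-p_k}-\ip{G_{k+1}}{v_k}$. Expanding these
inner products into squares yields
\[
\|G_k-p_k\|^2+(1-L^2)\|v_k-p_k\|^2
\le\|G_k\|^2-\|G_{k+1}\|^2\eqqcolon\Delta_k .
\]
Thus $\|v_k-G_k\|^2$ and $\|v_k-G_{k+1}\|^2$ are $O(\Delta_k)$. For
$l>k\ge0$, it follows that $\|v_l\|=O(\|G_{k+1}\|)=O(\|v_k\|)$ and
$\|v_{l+1}-v_l\|^2=O(\Delta_l+\Delta_{l+1})$. Since
$\sum_{l>k}\Delta_l\le\|G_{k+1}\|^2$, we obtain \eqref{eq:reg2}.

The result follows from $\|G_{k+1}\|=O(\|v_k\|)$ and
Theorem~\ref{thm:reg}, applied with an exponent between $\beta$ and
$\beta_m$.
\qed
\end{proof}

\section{Tightness of the Exponent $\beta_m$}\label{sec:tight}

\subsection{A Proximal Point Sequence with Residual $\Theta(k^{-\beta})$}

Our example lives in $\CC^m\times\R$, which we identify with
$\R^{2m+1}$. It consists of a succession of ever slower spirals that
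use the $m$ planes in turn. Reusing a plane violates monotonicity by a
small amount. A slow drift in the last coordinate makes up for the
violation.

\begin{theorem}\label{thm:example}
Let $m\ge2$, $\beta\in(1/2,1)$, and $\lambda>1$ satisfy
\begin{equation}\label{eq:cond}
\beta\lambda^{m-1}>1,\qquad(\beta-\lambda/2)\lambda^{m-1}\ge1-\beta,
\end{equation}
where the second inequality is strict if $\beta\ge3/4$. Then there is
a maximal monotone operator $A$ on $\R^{2m+1}$ with $0\in A(0)$ that
has a proximal point sequence $x_k\to0$ with
$\|x_k-x_{k+1}\|=\Theta(k^{-\beta})$.
\end{theorem}
\begin{proof}
For any sequence $y$ and indices $1\le k<l$, write
\[
\delta y_k\coloneqq y_{k-1}-y_k,\qquad
Q_y(k,l)\coloneqq\ip{\delta y_k-\delta y_l}{y_k-y_l}.
\]
It suffices to find a sequence $x_k\to0$ with $Q_x\ge0$ and
$\|\delta x_k\|=\Theta(k^{-\beta})$. The pairs $(x_k,\delta x_k)$ then
form a monotone set, which extends to the graph of a maximal monotone
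operator $A$. This graph is closed, so $0\in A(0)$, and
$x_k=(I+A)^{-1}x_{k-1}$. Below, $\lesssim$ and $\gtrsim$ hide positive
constants that do not depend on the indices $i,j,k,l$.

\medskip\noindent\emph{Step 1: The drift.}
Let $z_k\coloneqq1/\ln(k+2)$. Its first and second differences are
positive, of order $1/(k\ln^2(k+2))$ and $1/(k^2\ln^2(k+2))$,
respectively. Summing them from $k$ to $\min\{l,2k\}$ gives
\begin{equation}\label{eq:mu}
Q_z(k,l)\gtrsim\mu(k,l)\coloneqq\frac{\min\{1,(l-k)/k\}^2}{k\ln^4(k+2)} .
\end{equation}

\medskip\noindent\emph{Step 2: The scales.}
Let $b\coloneqq4\ln\lambda/(3/2-2\beta)$ if $\beta<3/4$, and
$b\coloneqq0$ otherwise. Define
\[
\tau_j\coloneqq\bigl\lceil e^{\lambda^j-bj}\bigr\rceil,\quad
\omega_j\coloneqq\tau_{j+1}^{-1/2},\quad
a_j\coloneqq\tau_j^{-\beta}/\omega_j,\quad
N_j\coloneqq4\tau_{j-m+1}.
\]
Spiral $j$ will appear at iteration $N_j$, with angular velocity
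$\omega_j$ and radius of order $a_j$. It will supply the residual
during $[\tau_j,\tau_{j+1}]$. We use only $j\ge j_0$, where $j_0$ is so
large that $\tau_i\ge16\tau_{i-1}$ for all $i>j_0-m$. Then
$4N_j\le\tau_j$. We have
\begin{align*}
\ln\bigl(a_jN_j^{1-\beta}\bigr)
&=-\bigl[(\beta-\lambda/2)\lambda^{m-1}-(1-\beta)\bigr]\lambda^{j-m+1}
-(\tfrac32-2\beta)bj+O(1),\\
\ln\bigl(N_j\tau_j^{-\beta}\bigr)
&=-(\beta\lambda^{m-1}-1)\lambda^{j-m+1}+O(j).
\end{align*}
Since $\ln\ln N_j=j\ln\lambda+O(1)$, it follows from \eqref{eq:cond}
that
\begin{equation}\label{eq:scales}
a_j\lesssim\frac{N_j^{\beta-1}}{\ln^4N_j},\qquad
a_j+N_j\tau_j^{-\beta}\lesssim\frac1{\ln^4N_j}.
\end{equation}

\medskip\noindent\emph{Step 3: One spiral.}
Fix $j$, and write $\tau,\omega,a,N$ for $\tau_j,\omega_j,a_j,N_j$. Let
$D\coloneqq2\tau_{j+1}$. Put
$g_k\coloneqq\omega^{-1}\max\{k,\tau\}^{-1-\beta}$ for $k\le D$, and
$g_k\coloneqq0$ for $k>D$. Define $\zeta_k\in\CC$ backward in time, by
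$\zeta_k\coloneqq0$ for $k\ge D$ and
\[
\zeta_{k-1}\coloneqq(1+\ii\omega)\zeta_k+g_ku_k ,
\]
where $\zeta_k=\rho_ku_k$ with $\rho_k\ge0$ and $|u_k|=1$, and
$u_k\coloneqq1$ for $k\ge D$. Then $|u_{k-1}-u_k|\le\omega$ and
\[
\rho_k+g_k\le\rho_{k-1}\le(1+\omega^2)^{1/2}(\rho_k+g_k).
\]
Because $(1+\omega^2)^{D/2}\le e$, the radius $\rho_k$ lies between
$\sum_{l>k}g_l$ and $e\sum_{l>k}g_l$. We also have
$\delta\zeta_k=(\ii\omega\rho_k+g_k)u_k$ and
$\omega\tau=\tau^{1-\beta}/a\gtrsim1$. Consequently,
\begin{equation}\label{eq:zeta}
\begin{gathered}
|\zeta_k|\lesssim a\quad\text{and}\quad
|\delta\zeta_k|\lesssim\max\{k,\tau\}^{-\beta}\quad\text{for all }k,\\
|\delta\zeta_k|\gtrsim k^{-\beta}\quad
\text{for }\tau_j\le k\le\tau_{j+1}.
\end{gathered}
\end{equation}
Multiplication by $\ii\omega$ is skew-symmetric, and both $g_k$ and
$\rho_k$ are nonnegative and nonincreasing. Hence
\begin{equation}\label{eq:Qzeta}
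Q_\zeta(k,l)=\ip{g_ku_k-g_lu_l}{\rho_ku_k-\rho_lu_l}
\ge(g_k-g_l)(\rho_k-\rho_l)\ge0 .
\end{equation}

\medskip\noindent\emph{Step 4: Switching the spiral on.}
Fix a smooth function $\chi:\R\to[0,1]$ that equals $0$ on
$(-\infty,1]$ and $1$ on $[3/2,\infty)$. Let
$\chi_k\coloneqq\chi(k/N)$ and $y_k=y^j_k\coloneqq\chi_k\zeta_k$. Both
$y_k$ and $\delta y_k$ vanish unless $N<k\le D$. For $k$ in this
range, we say that spiral $j$ is \emph{active}. From
$\delta y_k=\chi_k\,\delta\zeta_k+(\delta\chi_k)\zeta_{k-1}$ and
\eqref{eq:zeta}, we obtain
\begin{equation}\label{eq:y}
|y_k|\lesssim a,\qquad|\delta y_k|\lesssim k^{-\beta},\qquad
|\delta y_k|\lesssim\tau^{-\beta}+a/N=a(\omega+1/N).
\end{equation}
We claim that
\begin{equation}\label{eq:Qy}
-Q_y(k,l)\lesssim\mu(k,l)\quad\text{for all }1\le k<l.
\end{equation}
For $k\ge2N$, this follows from \eqref{eq:Qzeta}. Suppose that $k<2N$.
Write
\[
\delta y_k=\ii\omega y_k+f_k,\qquad
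f_k\coloneqq\chi_kg_ku_k+(\delta\chi_k)\zeta_{k-1},
\]
so that $|Q_y(k,l)|\le|f_k-f_l|\,|y_k-y_l|$. Since $g\le a/\tau$, we
have $|f|\lesssim a/N$ at all indices. Up to index $4N\le\tau$, the
sequence $g$ is constant, so the increments of $f$ there are
$\lesssim(a/N)(\omega+1/N)$. We use the bounds on the increments of
$f$ and $y$ if $l\le4N$, and the bounds on their values if $l>4N$. In
both cases,
\[
|Q_y(k,l)|\lesssim\frac{(a+N\tau^{-\beta})^2}{N}
\min\left\{1,\frac{l-k}{N}\right\}^2 .
\]
By \eqref{eq:scales} and $k<2N$, this proves \eqref{eq:Qy}.

\medskip\noindent\emph{Step 5: Reusing the planes.}
For $p=1,\dotsc,m$, let $Y^p$ be the sum of the sequences $y^j$ over
all $j\ge j_0$ with $j\equiv p\pmod m$. Since $N_{j+m}=4\tau_{j+1}$, at
most one of these spirals is active at any iteration. We show that
\begin{equation}\label{eq:QY}
-Q_{Y^p}(k,l)\lesssim\mu(k,l)\quad\text{for all }1\le k<l.
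\end{equation}
This follows from \eqref{eq:Qy}, unless one spiral $i$ is active at
$k$ and a different spiral $j\ge i+m$ is active at $l$. In that case
$2k\le N_j<l$, so $\mu(k,l)=1/(k\ln^4(k+2))$, and
\[
Q_{Y^p}(k,l)=Q_{y^i}(k,l)+Q_{y^j}(k,l)
-\ip{\delta y^i_k}{y^j_l}-\ip{\delta y^j_l}{y^i_k}.
\]
The first two terms are covered by \eqref{eq:Qy}. For the other two,
\eqref{eq:y} and \eqref{eq:scales} give
\begin{align*}
|\delta y^i_k|\,|y^j_l|&\lesssim k^{-\beta}a_j
\lesssim\frac{k^{-\beta}N_j^{\beta-1}}{\ln^4N_j}\lesssim\mu(k,l),\\
|\delta y^j_l|\,|y^i_k|&\lesssim\tau_j^{-\beta}+\frac{a_j}{N_j}
\lesssim\frac1{N_j\ln^4N_j}\lesssim\mu(k,l).
\end{align*}
This proves \eqref{eq:QY}.

Finally, let $x_k\coloneqq(Y^1_k,\dotsc,Y^m_k,\gamma z_k)$. By
\eqref{eq:mu} and \eqref{eq:QY}, we have $Q_x\ge0$ when the constant
$\gamma$ is large enough. We have $x_k\to0$ because $a_j\to0$. The
bound $\|\delta x_k\|\lesssim k^{-\beta}$ follows from \eqref{eq:y}.
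The reverse bound follows from \eqref{eq:zeta} for $k\ge\tau_{j_0}$,
and from $\delta z_k>0$ for the finitely many other $k$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(ii)]
The quotient in \eqref{eq:beta} equals $3/4$ at $\lambda=1$, and its
derivative there is $(3-m)/8$. For $m\ge4$, we therefore have
$\beta_m<3/4$, and the minimum is attained at some $\lambda>1$. This
$\lambda$ gives equality in \eqref{eq:beta2}, so it is a stationary
point of the left-hand side of \eqref{eq:beta2}. Thus
\begin{equation}\label{eq:stat}
\lambda=\frac{2(m-1)\beta_m}{m},\qquad
\beta_m\lambda^{m-1}=m(1-\beta_m)>1 .
\end{equation}
Hence \eqref{eq:cond} holds for $\beta=\beta_m$, and it holds strictly
for $\beta>\beta_m$. Theorem~\ref{thm:example} now applies.
\qed
\end{proof}

Eliminating $\lambda$ from \eqref{eq:stat} gives
\[
(2\beta_m)^m=2m(1-\beta_m)\left(\frac{m}{m-1}\right)^{m-1},
\quad m\ge4 .
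\]
So $m\ln(2\beta_m)=\ln m+O(1)$, which proves \eqref{eq:asym}.

For $m\le3$, the arithmetic-geometric mean inequality gives
$2\lambda^m+1\ge3\lambda^{m-1}$ for $\lambda\ge1$, so $\beta_m=3/4$.
Taking $\lambda$ slightly above $\beta^{-1/(m-1)}$ in
Theorem~\ref{thm:example}, we find that
\[
3/4\le\beta^*(5)\le2^{-1/3}<0.794,\qquad
3/4\le\beta^*(7)\le2^{-2/5}<0.758 .
\]

\subsection{Slow Convex Programs}

The example can be turned into a convex program at the cost of
doubling the dimension. The tool is Fitzpatrick's convex
representation of a monotone set \cite{Fit88}.

\begin{theorem}\label{thm:admmlow}
Let $m\ge4$ and $\beta\in[\beta_m,1)$. There is a problem
\eqref{eq:prog} with $4m+2$ constraints and a Lagrangian saddle point
on which ADMM, with $\rho=1$ and a suitable starting point, has
$\|r_k\|=\Theta(k^{-\beta})$.
\end{theorem}
\begin{proof}
Take the sequence $x_k\in\R^{2m+1}$ constructed above, and define
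\[
f(\xi,\xi')\coloneqq\sup_{k\ge1}\,
\left\{\ip{\delta x_k}{\xi}+\ip{x_k}{\xi'}-\ip{x_k}{\delta x_k}\right\}.
\]
This function is finite and convex. Since $Q_x\ge0$, the supremum at
$(x_k,\delta x_k)$ is attained by the $k$th term. Hence
$(\delta x_k,x_k)\in\partial f(x_k,\delta x_k)$, that is,
\[
\prox_f(x_{k-1},x_{k-1})=(x_k,\delta x_k).
\]
Letting $k\to\infty$ shows that $0\in\partial f(0)$.

Let $g$ be the indicator function of $\R^{2m+1}\times\{0\}$, and use
the constraint $u-w=0$. The origin is a saddle point. Start from
$w_0=(x_0,0)$ and $y_0=(0,-x_0)$. By induction, \eqref{eq:admm}
produces $u_k=(x_k,\delta x_k)$, $w_k=(x_k,0)$, and $y_k=(0,-x_k)$.
Thus $\|r_k\|=\|\delta x_k\|$.
\qed
\end{proof}

Together, Theorems~\ref{thm:admm} and~\ref{thm:admmlow} show that the
analogue of $\beta^*(n)$ for the constraint violation of ADMM with $n$
constraints is $1/2+\Theta((\ln n)/n)$.

\subsection{No Better Rate Holds at All Iterations}

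It remains to explain why Theorem~\ref{thm:main}(i) involves a lower
limit. We nest rotations of the kind used in \cite{GuY20} at widely
separated radii.

\begin{theorem}\label{thm:limsup}
For every positive sequence $\epsilon_k\to0$, there is a maximal
monotone operator on $\R^2$ with a zero that has a proximal point
sequence with $\|x_{k-1}-x_k\|\ge\epsilon_k/\sqrt{k}$ for infinitely
many $k$.
\end{theorem}
\begin{proof}
Identify $\R^2$ with $\CC$ and write $r=|x|$. For $\sigma>0$, let
\[
A_\sigma(x)\coloneqq\left(\sqrt{\sigma(r-\sigma)}+\ii(r-\sigma)\right)x/r
\quad\text{if }r>\sigma,
\]
and $A_\sigma(x)\coloneqq0$ otherwise. For $r>\sigma$, the symmetric
part of the Jacobian in the polar frame has positive diagonal entries
and determinant $\sigma/(2r)-\sigma^2/(4r^2)>0$. Since $A_\sigma$ is
continuous, it is monotone. Note also that $|A_\sigma(x)|\le r$.

Let $\sigma_0\coloneqq1$ and $\sigma_j\coloneqq\omega_j^2\sigma_{j-1}$.
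Here the numbers $\omega_j>0$ are chosen in turn so that
$\omega_1\le1/8$, $\omega_{j+1}\le\omega_j/2$, and
$\epsilon_k\le\sigma_{j-1}/20$ for all $k\ge1/(6\omega_j^2)$. The
operator $A\coloneqq\sum_{j\ge1}\omega_jA_{\sigma_j}$ is continuous
and monotone, hence maximal monotone, and its only zero is the origin.
It has the form $A(x)=a(r)x$ with $|a|\le1/4$. For
$\sigma_{j-1}/4\le r\le\sigma_{j-1}$, the terms with index less than
$j$ vanish, and
\[
\omega_j/2\le|a(r)|\le2\omega_j,\qquad
\operatorname{Re}a(r)\le4\omega_j^2,\qquad
\ln|1+a(r)|\le6\omega_j^2 .
\]

The proximal point sequence from $x_0=1$ satisfies
$x_{k-1}=(1+a(|x_k|))x_k$, and $|x_k|$ decreases to $0$. Given $j$,
let $k$ be the last index with $|x_k|\ge\sigma_{j-1}/4$. Then
$|x_k|\le\frac54|x_{k+1}|<\sigma_{j-1}/3$. Between the last iterate of
modulus at least $\sigma_{j-1}$ and $x_k$, each step reduces $\ln|x|$
by at most $6\omega_j^2$. Hence $k\ge1/(6\omega_j^2)$, and
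\[
|x_{k-1}-x_k|=|A(x_k)|\ge\frac{\omega_j\sigma_{j-1}}{8}
\ge\frac{\sigma_{j-1}}{20\sqrt{k}}\ge\frac{\epsilon_k}{\sqrt{k}} .
\]
These indices $k$ tend to infinity with $j$.
\qed
\end{proof}

\end{document}
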